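\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CRLB}{\mathrm{CRLB}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Dimension-Free Cram\'er--Rao Asymptotics]{Dimension-Free Cram\'er--Rao Asymptotics for Reconstruction from Magnitudes of Frame Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the maximum likelihood estimator of a real or complex vector from noisy squared magnitudes of its frame coefficients. Suppose the noise is white Gaussian and the frame determines vectors up to phase. We show that, at every nonzero signal, the root mean-square error of the global least-squares solution equals the Cram\'er--Rao value times $1+O(\kappa\delta)$, with an absolute implied constant. Here $\kappa$ is an averaged condition number of the frame, and $\delta^{-2}$ is the signal-to-noise ratio per unknown, measured with the stability constant of the frame. For Gaussian frames of any fixed redundancy above $2$ (real case) or $4$ (complex case), $\kappa$ is bounded with high probability, so the bound is approached uniformly in the dimension and in the signal. For a completely arbitrary frame, with Gaussian or Poisson noise, the normalized squared error of the fitted measurements is at most an absolute constant times the dimension. This follows from a finite-sample bound on the likelihood ratio of any algebraic model for the mean, which involves only the dimension and the degree of the model.
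\end{abstract}

\maketitle

\section{Introduction}

This paper addresses the accuracy with which a vector $x$ of an $n$-dimensional Hilbert space $H$ can be estimated, up to a global phase, from the measurements
\[ y_k=|\ip{x}{f_k}|^2+\nu_k,\qquad 1\leq k\leq m. \]
Here $\{f_1,\dots,f_m\}$ is a given frame and $\nu$ is white Gaussian noise of variance $\sigma^2$. More precisely, we ask when the least-squares estimator reaches the Cram\'er--Rao lower bound (CRLB).

The noiseless problem for frames was formulated in \cite{BCE06}. In \cite{Bal12} Balan characterized injectivity in the real case by the positivity of a constant $a_0$, computed the CRLB, and proposed iterative algorithms for the least-squares criterion. In his simulations, with Gaussian frames of redundancy $3$ and $n=10,50,100$, the error stayed close to the CRLB and the bias was small. The accompanying analysis is an expansion in powers of the noise. It drops terms quadratic in the error, and it needs the matrix $\sum_k\nu_kf_kf_k^T$ to be smaller than a quantity of order $m\norm{x}^2$. For these frames that matrix has norm at least of order $\sigma n\sqrt{\log n}$. Hence the expansion does not cover large dimensions at a fixed signal-to-noise ratio (SNR).

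The CRLB was later studied in the complex case and related to stability, see \cite{Bal16,BCMN14,BW15,Q16}. Upper bounds on the error of least squares and of related estimators were obtained in \cite{EM14,LM15,CC17,HLN25}. They concern random frames of sufficiently large redundancy, and they hold up to constant or logarithmic factors. Exact asymptotics are available for the Bayes estimator when both the frame and the signal are random \cite{MLKZ20}. The general finite-sample theory of efficiency \cite{Spo12} relies on a uniform quadratic approximation of the likelihood near the true parameter. This is problematic here: for real Gaussian frames of bounded redundancy, the criterion is not convex on any ball of fixed radius around the signal \cite{LWW24}.

In this paper we prove that the least-squares estimator nevertheless has the accuracy predicted by the classical expansion. The result is an inequality that holds for every injective frame, every nonzero signal and every noise level. It shows that the ratio between the mean-square error and the CRLB tends to $1$ as the SNR per unknown grows, uniformly over all dimensions and all frames with a bounded averaged condition number. With high probability the Gaussian frames of redundancy $3$ are of this kind. We also prove bounds of the Cram\'er--Rao order on the fitted measurements that need no assumption on the frame, for Gaussian noise and for photon counts. All results concern the global optimizer of the likelihood. We make no claim about the cost of computing it.

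The main tool applies well beyond phase retrieval. For Gaussian, Poisson or multinomial data whose mean lies in an algebraic set of dimension $d$ and degree $\Delta$, we show that the maximal log-likelihood ratio is $O(d+\log\Delta)$, with an exponential tail. The bound is uniform in the sample size, the number of coordinates and the true parameter. In particular it holds at singular points, where Wilks' theorem fails \cite{Drt09}. A bound of this kind is known for the full multinomial model \cite{Agr20}. The general methods known to us require bracketing entropy estimates for the particular model \cite{WS95,vdG00}, or lose a logarithm of the sample size \cite{BBS17} or of the ambient dimension \cite{ZK23}.

The paper is organized as follows. Section \ref{sec2} fixes the notation and states the results on frames. Section \ref{sec3} proves the likelihood ratio bounds. In section \ref{sec4} we compare the least-squares estimator with the CRLB, and in section \ref{sec5} we analyze Gaussian frames. Conclusions are in section \ref{sec6}.

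\section{Background}\label{sec2}

Let $H=\R^n$ (the real case) or $H=\C^n$ (the complex case), and let $f_1,\dots,f_m$ span $H$. We denote by $d$ the number of real unknowns: $d=n$ in the real case and $d=2n-1$ in the complex case. Put $\dist(u,v)=\min_{|c|=1}\norm{cu-v}$ and
\[ \varphi(u)=\big(|\ip{u}{f_k}|^2\big)_{k=1}^m,\qquad
B(p,q)=\big(\re \ip{p}{f_k}\ip{f_k}{q}\big)_{k=1}^m . \]
The derivative of $\varphi$ at $u$ is the real-linear map $J_u=2B(u,\cdot):H\to\R^m$. It depends linearly on $u$, and
\begin{equation}\label{eq:quad}
\varphi(u+e)=\varphi(u)+J_ue+\varphi(e),\qquad \varphi(u)-\varphi(v)=B(u-v,u+v).
\end{equation}
Adjoints, pseudoinverses and Hilbert--Schmidt norms of $J_u$ refer to the real scalar product $\re\ip{\cdot}{\cdot}$. Square roots of vectors are taken entrywise. The letter $C$ denotes absolute constants, which may change from line to line.

We consider two noise models. The first is
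\begin{equation}\label{eq:gauss}
y=\varphi(x)+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I).
\end{equation}
The second describes photon counting:
\begin{equation}\label{eq:poisson}
y_k\sim\mathrm{Poisson}\big(|\ip{x}{f_k}|^2\big),\qquad y_1,\dots,y_m\ \text{independent}.
\end{equation}
In both models $\hat x$ denotes any measurable choice of a global maximizer of the likelihood. For (\ref{eq:gauss}) this is a minimizer of $\norm{y-\varphi(u)}$. When measuring errors we fix the global phase by $\ip{\hat x}{x}\geq0$, so that $\norm{\hat x-x}=\dist(\hat x,x)$. We write $\MSE(x)=\E\norm{\hat x-x}^2$, where the expectation is over the noise only.

\subsection{Existing Results}

Let $a_0\geq 0$ be the largest constant such that
\begin{equation}\label{eq:a0}
\norm{B(p,q)}^2\geq a_0\norm{p}^2\norm{q}^2\qquad\text{whenever }\ip{p}{q}\in\R .
\end{equation}
In the real case the left side is $\sum_k|\ip{p}{f_k}|^2|\ip{q}{f_k}|^2$, and $a_0$ is the constant of \cite{Bal12}. Let $A_0\geq0$ be the largest constant such that
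\[ \norm{\sqrt{\varphi(u)}-\sqrt{\varphi(v)}}^2\geq A_0\dist(u,v)^2\qquad\text{for all }u,v\in H. \]
We call the frame \emph{injective} if $\varphi$ determines every vector up to a global phase.

\begin{thm}[\cite{Bal12,Bal16,BZ16}]
The frame is injective if and only if $a_0>0$, and also if and only if $A_0>0$.
\end{thm}

If $\ip{u}{v}\geq0$, then $\norm{u+v}$ is at least $\norm{v}$ and at least $\norm{u-v}$. Thus (\ref{eq:quad}) and (\ref{eq:a0}) give, for all $u,v\in H$,
\begin{equation}\label{eq:stab}
\norm{\varphi(u)-\varphi(v)}\geq\sqrt{a_0}\,\dist(u,v)\max\{\norm{v},\dist(u,v)\}.
\end{equation}

Assume $a_0>0$ and $x\neq0$. On the $d$-dimensional real space $T_x=\{h:\ip{h}{x}\in\R\}$ we have
\begin{equation}\label{eq:Jlow}
\norm{J_xh}\geq2\sqrt{a_0}\,\norm{x}\norm{h},
\end{equation}
and $J_x$ vanishes on the orthogonal complement of $T_x$. The Fisher information of (\ref{eq:gauss}) is $\sigma^{-2}J_x^TJ_x$. The Cram\'er--Rao bound on the mean-square error of an unbiased estimator is therefore
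\[ \CRLB(x)=\sigma^2\tr\big[(J_x^TJ_x)^\dagger\big]=\E\norm{J_x^\dagger\nu}^2, \]
see \cite{Bal12,Bal16,Q16}. In the real case it equals $\frac{\sigma^2}{4}\tr R(x)^{-1}$, where
\[ R(x)=\sum_{k=1}^m|\ip{x}{f_k}|^2\ip{\cdot}{f_k}f_k . \]
Since $\hat x$ is biased, $\CRLB(x)$ is a benchmark for $\MSE(x)$ and not a lower bound.

\subsection{New Performance Results}

For an injective frame define
\begin{equation}\label{eq:kappa}
a_1=\frac1d\max_{\norm{u}=1}\tr R(u),\qquad \kappa=\frac{a_1}{a_0},\qquad
\delta^2=\frac{d\,\sigma^2}{a_0\norm{x}^4}.
\end{equation}
The $k$th row of $J_u$ has norm $2|\ip{u}{f_k}|\norm{f_k}$, so
\begin{equation}\label{eq:HS}
\norm{J_u}_{HS}^2=4\tr R(u)\leq4a_1d\,\norm{u}^2 .
\end{equation}
From (\ref{eq:Jlow}), (\ref{eq:HS}) and the inequality between harmonic and arithmetic means we get $\kappa\geq1$ and
\begin{equation}\label{eq:CRsize}
\frac{\delta^2\norm{x}^2}{4\kappa}\leq\CRLB(x)\leq\frac{\delta^2\norm{x}^2}{4}.
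\end{equation}
Note that $a_1$ controls the \emph{average} eigenvalue of the Fisher information and not the largest one. For Gaussian frames of bounded redundancy the largest eigenvalue, maximized over unit signals, is about $n$ times bigger.

\begin{thm}\label{thA}
There is an absolute constant $C$ such that the following hold in model (\ref{eq:gauss}), for every injective frame, every $x\neq0$ and every $\sigma>0$.
\begin{enumerate}
\item The least-squares estimator is close to its linearization:
\[ \E\norm{\hat x-x-J_x^\dagger\nu}^2\leq C\kappa\,\delta^4\norm{x}^2 . \]
\item Its mean-square error and its bias satisfy
\[ \left|\sqrt{\frac{\MSE(x)}{\CRLB(x)}}-1\right|\leq C\kappa\delta,\qquad
\frac{\norm{\E\hat x-x}}{\sqrt{\CRLB(x)}}\leq C\kappa\delta . \]
\item $\MSE(x)\leq\kappa\min\{200,\,30/\delta\}\,\CRLB(x)$.
\end{enumerate}
\end{thm}

\begin{remark}
For bounded $\kappa$, the ratio $\MSE/\CRLB$ is close to $1$ when $\delta$ is small and close to $0$ when $\delta$ is large. So $\delta\asymp1$ is the noise level at which the CRLB stops describing the estimator. The order $\delta^4$ in (1) is optimal already for $n=m=1$, where $|\hat x|$ is proportional to $\sqrt{\max(y,0)}$.

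Some global constant of the frame must appear in (2). For the frame $\{e_1,e_2,\varepsilon(e_1+e_2)\}$ of $\R^2$, the signals $e_1\pm e_2$ have $\CRLB\leq\sigma^2/2$, yet they become indistinguishable as $\varepsilon\to0$.
\end{remark}

For the fitted measurements no constant of the frame is needed.

\begin{thm}\label{thB}
For every frame, injective or not, and every $x\in H$ the following hold.
\begin{enumerate}
\item In model (\ref{eq:gauss}), for every $\sigma>0$,
\[ \E\exp\frac{\norm{\varphi(\hat x)-\varphi(x)}^2}{12\sigma^2}\leq60^d,\qquad
\E\norm{\varphi(\hat x)-\varphi(x)}^2\leq50\,d\sigma^2 . \]
\item In model (\ref{eq:poisson}),
\[ \E\norm{\sqrt{\varphi(\hat x)}-\sqrt{\varphi(x)}}^2\leq1000\,d . \]
In particular $\MSE(x)\leq1000\,d/A_0$ if the frame is injective.
\end{enumerate}
\end{thm}

For an injective frame and $x\neq0$, the Cram\'er--Rao bound for estimating $\varphi(x)$ in (1) is $d\sigma^2$. If moreover no coefficient of $x$ vanishes, the bound for estimating $\sqrt{\varphi(x)}$ in (2) is $d/4$. Thus both are met up to absolute constants.

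\begin{cor}\label{corC}
Fix $\varepsilon>0$. Let the $f_k$ be independent standard Gaussian vectors, with $m\geq(2+\varepsilon)n$ in the real case and $m\geq(4+\varepsilon)n$ in the complex case. There are $C_\varepsilon,c_\varepsilon>0$ such that, with probability at least $1-C_\varepsilon e^{-c_\varepsilon n}$, the frame has the following two properties.
\begin{enumerate}
\item In model (\ref{eq:gauss}), for all $x\neq0$ and all $\sigma>0$,
\[ \left|\sqrt{\frac{\MSE(x)}{\CRLB(x)}}-1\right|\leq C_\varepsilon\sqrt{\frac nm}\,\frac{\sigma}{\norm{x}^2}. \]
\item In model (\ref{eq:poisson}), $\MSE(x)\leq C_\varepsilon\,n/m$ for all $x$, however few photons are expected.
\end{enumerate}
\end{cor}

The SNR of \cite{Bal12} is $\norm{\varphi(x)}^2/(m\sigma^2)$. For a fixed signal and a real Gaussian frame its mean is $3\norm{x}^4/\sigma^2$. So at redundancy $3$ the relative deviation in (1) is $O(\mathrm{SNR}^{-1/2})$, uniformly in $n$. The redundancies $2$ and $4$ are asymptotically the smallest ones compatible with injectivity, see \cite{BCE06,BCMN14}.

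\section{Our Approach: Mean Values on Complex Varieties}\label{sec3}

The likelihood extends to a holomorphic function of the mean vector. Its value at a point of the model is therefore bounded by an average over the complexified model. We shall dominate all these averages by one integral, whose expectation is controlled by the degree.

The geometric input is Lelong's monotonicity formula. Its use for counting separated points on a complex variety goes back to Gromov \cite{Gro03}, and Demmel \cite{Dem88} used such volume bounds to estimate probabilities in numerical analysis.

\subsection{A Mean Value Inequality}

We say that $M\subset\R^m$ has \emph{type} $(d,\Delta)$ if it lies in a finite union of irreducible algebraic varieties in $\C^m$, of dimension at most $d$, whose degrees add up to at most $\Delta$. Here $d$ may be any nonnegative integer. Translations and dilations preserve the type.

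\begin{lemma}\label{lem:type}
The image of a polynomial map $\Phi:\R^d\to\R^m$ of degree at most $\ell$, where $\ell\geq1$, has type $(d,\ell^d)$.
\end{lemma}

\begin{proof}
The Zariski closure $V$ of $\Phi(\C^d)$ is irreducible, of dimension $d'\leq d$. A generic affine subspace of codimension $d'$ meets $V$ in $\deg V$ points, all of which lie in $\Phi(\C^d)$. Its preimage thus has at least $\deg V$ irreducible components. This preimage is defined by $d'$ equations of degree at most $\ell$, so B\'ezout's inequality gives $\deg V\leq\ell^{d'}$.
\end{proof}

Let $V\subset\C^m$ be irreducible, of dimension $d$ and degree $\Delta$. For $I\subset\{1,\dots,m\}$ with $|I|=d$, let $\mu_I$ be the positive measure on the regular part of $V$ given by the form
\[ \bigwedge_{k\in I}\frac{i}{2\pi}\,dz_k\wedge d\bar z_k . \]
By Wirtinger's theorem $\mu=\sum_I\mu_I$ is $\pi^{-d}$ times the volume measure of $V$. When $d=0$ it is a unit point mass.

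We use the following classical facts. Let $u\geq0$ be continuous and plurisubharmonic on $\C^m$, and let $w\in\C^m$. Then
\[ \Theta_u(w,r)=\frac{d!}{r^{2d}}\int_{V\cap\{\norm{z-w}<r\}}u\,d\mu \]
is nondecreasing in $r$. This is the monotonicity formula for the positive plurisubharmonic current $u[V]$, see \cite{Sko82}. Equivalently, it is the mean value inequality for subharmonic functions on a minimal variety \cite{MS73}. Moreover $\Theta_1(w,r)$ tends to $\Delta$ as $r\to\infty$, and to the multiplicity of $V$ at $w$ as $r\to0$, see \cite{Chi89}. Consequently
\begin{equation}\label{eq:lelong}
\Theta_1(w,r)\leq\Delta\quad(w\in\C^m),\qquad \Theta_u(w,r)\geq u(w)\quad(w\in V).
\end{equation}

For $t\in(0,\infty)^m$ and $w\in\C^m$ define the following measure on $V$:
\[ \gamma_{t,w}=\exp\Big(-\sum_{k=1}^mt_k|z_k-w_k|^2\Big)\sum_{|I|=d}\Big(\prod_{k\in I}t_k\Big)\mu_I . \]

\begin{lemma}\label{lem:mean}
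For all $t$ and $w$ we have $\gamma_{t,w}(V)\leq\Delta$. If $w\in V$ and $u\geq0$ is continuous and plurisubharmonic on $\C^m$, then $u(w)\leq\int u\,d\gamma_{t,w}$.
\end{lemma}

\begin{proof}
The change of variables $z_k\mapsto\sqrt{t_k}z_k$ preserves dimension, degree and plurisubharmonicity, and it multiplies $\mu_I$ by $\prod_{k\in I}t_k$. So we may take all $t_k=1$. Then
\[ \int u\,d\gamma_{t,w}=\int_0^\infty\Theta_u(w,\sqrt s)\,\frac{s^de^{-s}}{d!}\,ds , \]
and both claims follow from (\ref{eq:lelong}).
\end{proof}

The bounds (\ref{eq:G}) and (\ref{eq:P}) below are additive in $\Delta$ and increasing in $d$. In their proofs we may therefore assume that $M$ lies in a single irreducible variety of dimension $d$ and degree $\Delta$.

\subsection{Additive Noise}

\begin{thm}\label{thG}
Let $M\subset\R^m$ have type $(d,\Delta)$. Let $\nu$ be a random vector with $\E e^{\ip{\nu}{v}}\leq e^{\sigma^2\norm{v}^2/2}$ for all $v\in\R^m$. Then, for every $b>1$,
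\begin{equation}\label{eq:G}
\E\sup_{v\in M}\exp\Big(\ip{\nu}{v}-\frac{b\sigma^2}{2}\norm{v}^2\Big)\leq\Delta\,(1-b^{-1/2})^{-2d}.
\end{equation}
\end{thm}

\begin{proof}
By dilation we take $\sigma=1$. Put
\[ t=\frac{b}{2(\sqrt b-1)},\qquad t'=\frac{\sqrt b-1}{2}. \]
Since $1/t+2/b=2/\sqrt b$, the Cauchy--Schwarz inequality gives
\[ t\norm{z-v}^2+\frac b2\norm{v}^2\geq\frac{\sqrt b}{2}\norm{z}^2 . \]
Apply Lemma \ref{lem:mean} to $u(z)=e^{\ip{\nu}{\re z}}$, with all weights equal to $t$. For every $v\in M$ we obtain
\[ e^{\ip{\nu}{v}-b\norm{v}^2/2}\leq t^d\int_Ve^{\ip{\nu}{\re z}-\sqrt b\norm{z}^2/2}\,d\mu(z). \]
The right side does not depend on $v$. Its expectation is at most $t^d\int_Ve^{-t'\norm{z}^2}d\mu$, which is at most $(t/t')^d\Delta$ by the first part of the lemma. Finally $t/t'=(1-b^{-1/2})^{-2}$.
\end{proof}

For $y\sim\mathcal N(\theta,\sigma^2I)$, let $\Lambda$ be the supremum over $M$ of the likelihood ratio against $\theta$. Applied to $s\sigma^{-2}(M-\theta)$ with $b=1/s$, the theorem reads
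\[ \E\Lambda^s\leq\Delta\,(1-\sqrt s)^{-2d},\qquad0<s<1 . \]
For a $d$-dimensional affine subspace through $\theta$ the exact value is $(1-s)^{-d/2}$.

The \emph{Gaussian width} of a bounded set $A\subset\R^m$ is $\omega(A)=\E\sup_{v\in A}\ip{g}{v}$, where $g\sim\mathcal N(0,I)$.

\begin{cor}\label{cor:width}
If $A$ has type $(d,2^d)$ and lies in the ball of radius $r$ about the origin, then $\omega(A)\leq5r\sqrt d$.
\end{cor}

\begin{proof}
Apply (\ref{eq:G}) to $\lambda A$ with $b=4$. Jensen's inequality gives $\lambda\,\omega(A)\leq d\log8+2\lambda^2r^2$ for all $\lambda>0$. Hence $\omega(A)\leq r\sqrt{8d\log8}$.
\end{proof}

\subsection{Counting Noise}

Let $p\in[0,\infty)^m$. Let $y$ be a random vector of nonnegative integers such that
\begin{equation}\label{eq:subP}
\E\prod_{k=1}^m\tau_k^{y_k}\leq\exp\sum_{k=1}^mp_k(\tau_k-1)\qquad\text{for all }\tau\in[0,\infty)^m .
\end{equation}
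This holds for independent Poisson variables with means $p_k$. It also holds for a multinomial vector with mean $p$, by the inequality $1+s\leq e^s$. Condition (\ref{eq:subP}) forces $y_k=0$ almost surely when $p_k=0$. Define the entire function
\[ L(z)=\prod_{k=1}^m\Big(\frac{z_k}{p_k}\Big)^{y_k}e^{p_k-z_k}, \]
where a power with exponent $0$ is read as $1$. For $q\in[0,\infty)^m$, $L(q)$ is the Poisson likelihood ratio of $q$ against $p$. When $\sum_kq_k=\sum_kp_k$ it is also the multinomial likelihood ratio.

\begin{thm}\label{thP}
Let $M\subset[0,\infty)^m$ have type $(d,\Delta)$, and assume (\ref{eq:subP}). Then
\begin{equation}\label{eq:P}
\E\sup_{q\in M}L(q)^{1/4}\exp\Big(\frac{\norm{\sqrt q-\sqrt p}^2}{128}\Big)\leq800^d\Delta .
\end{equation}
\end{thm}

No single Euclidean metric is adapted to this model, because the Fisher information varies with $q$. We shall therefore choose the weights $t_k$ of Lemma \ref{lem:mean} at random. The passage to $(p+q)/2$ in the first step is a standard device, see \cite{vdG00}.

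\begin{proof}
\emph{Step 1: averaging with $p$.} For $q\in M$ put $v=(p+q)/2$. The inequality between arithmetic and geometric means gives $L(q)^{1/2}\leq L(v)$. Also $|\sqrt{q_k}-\sqrt{p_k}|\leq4|\sqrt{v_k}-\sqrt{p_k}|$. The function $u(z)=|L(z)|^{1/2}$ is continuous and plurisubharmonic. It suffices to prove
\begin{equation}\label{eq:goal}
\E\sup_{v\in M'}u(v)\,e^{\norm{\sqrt v-\sqrt p}^2/8}\leq800^d\Delta,\qquad M'=\frac{p+M}{2}.
\end{equation}
Let $V$ be the variety containing $M'$. Every $v\in M'$ satisfies $0\leq p_k\leq2v_k$, and hence $|v_k-p_k|\leq v_k$. It follows that
\begin{equation}\label{eq:six}
p_k^2+|z_k-p_k|^2\leq6\,\big(v_k^2+|z_k-v_k|^2\big)\qquad\text{for all }z_k\in\C .
\end{equation}

\emph{Step 2: random weights.} For $s\geq0$ and $\zeta\in\C$ put
\[ \psi_s(\zeta)=\sqrt{s^2+|\zeta-s|^2}-s . \]
Let $\lambda>0$. The function $\xi\mapsto e^{-\lambda\sqrt\xi}$ is the Laplace transform of the L\'evy distribution on $(0,\infty)$. Tilting that distribution by $e^{-s^2t}$ produces a positive random variable $t$ such that, for $\xi\geq0$,
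\[ \E e^{-t\xi}=e^{-\lambda(\sqrt{s^2+\xi}-s)},\qquad
\E\,te^{-t\xi}=\frac{\lambda}{2\sqrt{s^2+\xi}}\,\E e^{-t\xi}. \]
The value $+\infty$ is allowed when $s=\xi=0$.

Given $w\in[0,\infty)^m$, take independent variables $t_k$ of this kind, with $s=w_k$. By Tonelli's theorem the average of $\gamma_{t,w}$ is the measure
\[ K_{\lambda,w}=\exp\Big(-\lambda\sum_k\psi_{w_k}(z_k)\Big)
\sum_{|I|=d}\ \prod_{k\in I}\frac{\lambda}{2\sqrt{w_k^2+|z_k-w_k|^2}}\ \mu_I . \]
Both conclusions of Lemma \ref{lem:mean} survive averaging. Thus
\begin{equation}\label{eq:K}
K_{\lambda,p}(V)\leq\Delta,\qquad u(v)\leq\int u\,dK_{\lambda,v}\quad(v\in M').
\end{equation}

\emph{Step 3: an inequality in one variable.} Write $\zeta=\eta^2$ with $\re\eta\geq0$. Unless $\zeta=s=0$, we have
\[ \psi_s(\zeta)=\frac{|\eta-\sqrt s|^2\,|\eta+\sqrt s|^2}{\sqrt{s^2+|\zeta-s|^2}+s}. \]
The factor $|\eta+\sqrt s|^2$ lies between $|\zeta|+s$ and $2(|\zeta|+s)$. The denominator lies between $\frac12(|\zeta|+s)$ and $3(|\zeta|+s)$. Hence in all cases
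\begin{equation}\label{eq:psi}
\tfrac13|\eta-\sqrt s|^2\leq\psi_s(\zeta)\leq4|\eta-\sqrt s|^2 .
\end{equation}

Now write $z_k=\eta_k^2$ with $\re\eta_k\geq0$. By (\ref{eq:subP}), $\E u(z)\leq\exp\sum_kG_k(z_k)$, where
\[ G_k(z_k)=\sqrt{p_k|z_k|}-\frac{p_k+\re z_k}{2}
=(\im\eta_k)^2-\frac12\big(|\eta_k|-\sqrt{p_k}\big)^2 . \]
Put $X=|\eta_k-\sqrt{v_k}|$ and $Y=|\sqrt{v_k}-\sqrt{p_k}|$. Then $(\im\eta_k)^2\leq X^2$ and $Y^2\leq2(|\eta_k|-\sqrt{p_k})^2+2X^2$. Therefore $G_k(z_k)\leq\frac32X^2-\frac14Y^2$. By (\ref{eq:psi}) we also have $\psi_{p_k}(z_k)\leq8X^2+8Y^2$. Altogether
\begin{equation}\label{eq:onevar}
G_k(z_k)+\tfrac1{64}\psi_{p_k}(z_k)+\tfrac18Y^2\leq\tfrac{13}8X^2\leq5\,\psi_{v_k}(z_k).
\end{equation}

\emph{Step 4: domination.} Use (\ref{eq:onevar}) for all $m$ coordinates, and (\ref{eq:six}) for the $d$ coordinates of each set $I$. For every $v\in M'$ this gives the inequality of measures
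\[ e^{\norm{\sqrt v-\sqrt p}^2/8}\,K_{5,v}\leq(320\sqrt6)^d\,e^{-\sum_kG_k(z_k)}\,K_{1/64,\,p}. \]
By (\ref{eq:K}), the supremum in (\ref{eq:goal}) is at most
\[ 800^d\int u(z)\,e^{-\sum_kG_k(z_k)}\,dK_{1/64,\,p}(z). \]
The expectation of the integrand is at most $1$, and the measure has mass at most $\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thB}}

Let $d$ again be the number of real unknowns. Every vector of $H$ is equivalent to one whose first coordinate is real. So $\varphi(H)$ is the image of a quadratic map on $\R^d$. By Lemma \ref{lem:type}, this set and all its affine images have type $(d,2^d)$.

(1) Put $w=\varphi(\hat x)-\varphi(x)$. The inequality $\norm{y-\varphi(\hat x)}\leq\norm{\nu}$ means that $\ip{\nu}{w}\geq\frac12\norm{w}^2$. With $b=3/2$ and $v=w/(3\sigma^2)$ it follows that
\[ \ip{\nu}{v}-\frac{b\sigma^2}{2}\norm{v}^2\geq\frac{\norm{w}^2}{12\sigma^2}. \]
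Since $(1-\sqrt{2/3})^{-2}<30$, Theorem \ref{thG} gives the exponential bound. The bound on the mean follows from Jensen's inequality and $12\log60<50$.

(2) Apply Theorem \ref{thP} with $p=\varphi(x)$ and $M=\varphi(H)$. We have $L(\varphi(\hat x))\geq1$. The claim follows from Jensen's inequality and $128\log1600<1000$. \qed

\begin{remark}
The same proof applies whenever the true mean lies in a set of type $(d,\Delta)$, with $C(d+\log\Delta)$ in place of $50d$ and $1000d$. Here are three examples.
\begin{enumerate}
\item For $s$-sparse signals and any frame, least squares over $s$-sparse vectors fits $\varphi(x)$ with mean-square error at most $C\sigma^2s\log(en/s)$.
\item For $n_1\times n_2$ matrices of rank at most $r$ and any linear measurements, rank-constrained least squares has prediction error at most $C\sigma^2r(n_1+n_2)$.
\item Suppose $N$ copies of a quantum state of rank at most $r$ on $\C^n$ are measured one at a time, with any fixed measurement having finitely many outcomes. The rank-constrained maximum likelihood estimator recovers the outcome distribution with expected squared Hellinger distance at most $Cnr/N$.
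\end{enumerate}
\end{remark}

\section{Comparison with the Cram\'er--Rao Lower Bound}\label{sec4}

We split the noise into a part tangent to $\varphi(H)$ at $\varphi(x)$ and a normal part. The tangent part produces the error $J_x^\dagger\nu$. We must show that the normal part has little effect, although the surface may contain points near $\varphi(x)$ that are relatively far from the tangent space. What we prove is that the normal projection of a small piece of the surface has small Gaussian width.

We need three standard facts, see \cite[Chapter 3]{LT91}.
\begin{enumerate}
\item[(a)] If $A_1,\dots,A_N$ lie in the ball of radius $r$ about the origin, then $\omega(\bigcup_jA_j)\leq\max_j\omega(A_j)+r\sqrt{2\log N}$.
\item[(b)] If $0\in A$ and $Z=\sup_{v\in A}\ip{g}{v}$, then $\E Z^8\leq C(\E Z)^8$.
\item[(c)] Let $\norm{\cdot}_*$ be a norm on a Euclidean space, and let $\ell$ be the mean of this norm on a standard Gaussian vector. Then the Euclidean ball of radius $\rho$ is covered by at most $\exp(C\rho^2\ell^2/s^2)$ balls of $\norm{\cdot}_*$-radius $s$.
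\end{enumerate}
The first two follow from Gaussian concentration. For (b) one also notes that $\sup_{v\in A}\norm{v}\leq\sqrt{2\pi}\,\E Z$. The third is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann.

We apply (c) on $H$, regarded as a real space, to the norm
\[ \norm{e}_*=\norm{\varphi(e)}^{1/2}=\Big(\sum_k|\ip{e}{f_k}|^4\Big)^{1/4}. \]
Summing over an orthonormal basis $e_1,\dots,e_n$ of $H$ gives
\begin{equation}\label{eq:fourth}
\sum_{k=1}^m\norm{f_k}^4=\sum_{i=1}^n\tr R(e_i)\leq a_1d^2 .
\end{equation}
Since $\ell^4\leq8\sum_k\norm{f_k}^4$, we have $\ell^2\leq C\sqrt{a_1}\,d$.

\subsection{The Width in the Normal Directions}

Fix an orthogonal projection $\Pi$ of $\R^m$. For $x_0\in H$ and $\rho,t>0$ put
\begin{gather*}
U(x_0,\rho,t)=\{u\in H:\ \norm{u-x_0}\leq\rho,\ \norm{\varphi(u)-\varphi(x_0)}\leq t\},\\
\Omega(x_0,\rho,t)=\omega\big(\{\Pi(\varphi(u)-\varphi(x_0)):\ u\in U(x_0,\rho,t)\}\big).
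\end{gather*}
Note that $\Omega\geq0$.

\begin{lemma}\label{lem:normal}
If $x\in H$ satisfies $\Pi J_x=0$, then for all $x_0,\rho,t$,
\[ \Omega(x_0,\rho,t)\leq C\rho\sqrt d\,\big(a_1^{1/4}\sqrt t+\sqrt{a_1}\,\norm{x_0-x}\big). \]
\end{lemma}

\begin{proof}
We first prove the recursive estimate
\begin{equation}\label{eq:rec}
\Omega(x_0,\rho,t)\leq C\rho\sqrt d\,\big(a_1^{1/4}\sqrt t+\sqrt{a_1}\norm{x_0-x}\big)+\Omega\big(0,2\rho,\tfrac t{16}\big).
\end{equation}

Suppose $t\leq\sqrt{a_1}\rho^2$. Corollary \ref{cor:width} gives $\Omega(x_0,\rho,t)\leq5t\sqrt d\leq5\rho\sqrt d\,a_1^{1/4}\sqrt t$, so (\ref{eq:rec}) holds.

Suppose now $t>\sqrt{a_1}\rho^2$. By (c) we can partition $U(x_0,\rho,t)$ into nonempty cells $U_1,\dots,U_N$, each of $\norm{\cdot}_*$-diameter at most $\sqrt t/4$, with
\[ \log N\leq C\rho^2\sqrt{a_1}\,d/t . \]
Choose $u_j\in U_j$. If $u=u_j+e\in U_j$, then $\norm{e}\leq2\rho$ and $\norm{\varphi(e)}\leq t/16$. By (\ref{eq:quad}) and $\Pi J_x=0$,
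\begin{equation}\label{eq:split}
\Pi(\varphi(u)-\varphi(x_0))=\Pi\big(\varphi(u_j)-\varphi(x_0)+J_{u_j-x}\,e\big)+\Pi\varphi(e).
\end{equation}
The last term contributes at most $\Omega(0,2\rho,t/16)$ to the width.

Let $A_j$ be the set of values of the first term on the right of (\ref{eq:split}), as $u$ runs over $U_j$. By (\ref{eq:split}) itself, $A_j$ lies in the ball of radius $2t$. Width is invariant under translations, so (\ref{eq:HS}) gives
\[ \omega(A_j)\leq2\rho\,\norm{J_{u_j-x}}_{HS}\leq4\rho\sqrt{a_1d}\,\big(\rho+\norm{x_0-x}\big). \]
In the present case $\sqrt{a_1}\,\rho\leq a_1^{1/4}\sqrt t$. Furthermore $2t\sqrt{2\log N}\leq C\rho\sqrt d\,a_1^{1/4}\sqrt t$. Hence (a) yields (\ref{eq:rec}).

Next let
\[ Q=\sup_{\rho,t>0}\frac{\Omega(0,\rho,t)}{\rho\sqrt t}. \]
This number is finite. Indeed $\norm{\varphi(e)}\leq\beta\norm{e}^2$ for some $\beta$ depending on the frame, so $\norm{\varphi(e)}\leq\sqrt\beta\,\rho\sqrt t$ on $U(0,\rho,t)$. Since $J_0=0$, we may use (\ref{eq:rec}) with $x=x_0=0$ and the same $\Pi$. It gives $Q\leq Ca_1^{1/4}\sqrt d+Q/2$, and so $Q\leq2Ca_1^{1/4}\sqrt d$. Inserting this into the last term of (\ref{eq:rec}) proves the lemma.
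\end{proof}

\subsection{Proof of Theorem \ref{thA}}

The statement is invariant under rescaling the frame and the signal, with $\sigma$ rescaled accordingly. So we assume $a_0=1$ and $\norm{x}=1$. Then $a_1=\kappa$ and $\delta=\sigma\sqrt d$.

Let $P$ be the orthogonal projection onto the range of $J_x$, and put
\[ \Pi=I-P,\qquad h=J_x^\dagger\nu,\qquad x_0=x+h . \]
The vector $h\in T_x$ is a function of $P\nu$, so it is independent of $\Pi\nu$. It is centered Gaussian, and its covariance is at most $\sigma^2I/4$ by (\ref{eq:Jlow}). Together with (\ref{eq:fourth}) this gives
\begin{equation}\label{eq:hmom}
\E\norm{h}^4\leq C\delta^4,\qquad
\E\norm{\varphi(h)}^2\leq C\sigma^4\sum_k\norm{f_k}^4\leq C\kappa\delta^4 .
\end{equation}
We prove (1) by treating large and small values of $\norm{h}$ separately.

\emph{The event $\norm{h}>1/2$.} By (\ref{eq:stab}),
\[ \norm{\hat x-x_0}\leq\norm{\varphi(\hat x)-\varphi(x)}+\norm{h}. \]
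The fourth moment of the right side is at most $C\delta^4$, by Theorem \ref{thB}(1) and (\ref{eq:hmom}). The event has probability at most $C\delta^4$. By the Cauchy--Schwarz inequality it contributes at most $C\delta^4$ to $\E\norm{\hat x-x_0}^2$.

\emph{The event $\norm{h}\leq1/2$.} We condition on $P\nu$. Since $J_xh=P\nu$, identity (\ref{eq:quad}) gives
\[ y-\varphi(x_0)=\Pi\nu-\varphi(h). \]
Put $w=\varphi(\hat x)-\varphi(x_0)$. Expanding $\norm{y-\varphi(\hat x)}^2\leq\norm{y-\varphi(x_0)}^2$ we obtain
\begin{equation}\label{eq:basic}
\norm{w}^2\leq2\ip{\Pi\nu}{w}+2\norm{\varphi(h)}\norm{w}.
\end{equation}
Define
\[ r_0=\sqrt\kappa\,\delta\,(\delta+\norm{h})+4\norm{\varphi(h)} \]
and, for $r>0$,
\[ Z_r=\sup\big\{\ip{\Pi\nu}{\varphi(u)-\varphi(x_0)}:\ \norm{\varphi(u)-\varphi(x_0)}\leq r\big\}. \]
We have $\norm{x_0}\geq1/2$. By (\ref{eq:stab}), every $u$ in this supremum is equivalent to a vector within distance $2r$ of $x_0$. So for $r\geq r_0$ Lemma \ref{lem:normal} gives
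\[ \E[Z_r\mid P\nu]=\sigma\,\Omega(x_0,2r,r)
\leq C\big(\kappa^{1/4}\delta\,r^{3/2}+\sqrt\kappa\,\delta\norm{h}\,r\big)\leq Cr_0^{1/2}r^{3/2}. \]

Let $r=2^jr_0$ with $j\geq1$. If $r/2<\norm{w}\leq r$, then $\norm{w}\geq4\norm{\varphi(h)}$, and (\ref{eq:basic}) forces $Z_r\geq\norm{w}^2/4\geq r^2/16$. By (b) and Markov's inequality, this has conditional probability at most $C(r_0/r)^4=C\,16^{-j}$. Summing over $j$,
\begin{equation}\label{eq:w}
\E\big[\norm{w}^2\mid P\nu\big]\leq r_0^2+C\sum_{j\geq1}4^jr_0^2\,16^{-j}\leq Cr_0^2 .
\end{equation}

It remains to account for the choice of phase. Write $\hat x=cu$, where $|c|=1$ and $\norm{u-x_0}=\dist(\hat x,x_0)=:s$. By (\ref{eq:stab}), $s\leq2\norm{w}$. The number $\alpha=\ip{x_0}{x}$ is real and at least $1/2$. We have $|\ip{u}{x}-\alpha|\leq s$, and $c\ip{u}{x}=|\ip{u}{x}|$ by the normalization of $\hat x$. Hence $|c-1|\,\alpha\leq2s$, and
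\[ \norm{\hat x-x_0}\leq s+|c-1|\,\norm{x_0}\leq7s\leq14\norm{w}. \]
By (\ref{eq:hmom}), $\E r_0^2\leq C\kappa\delta^4$. So by (\ref{eq:w}) this event contributes at most $C\kappa\delta^4$ to $\E\norm{\hat x-x_0}^2$. This proves (1).

\emph{Proof of (2).} We have $\E h=0$ and $\E\norm{h}^2=\CRLB(x)$. By (1) and the triangle inequality in $L^2$, both $|\sqrt{\MSE(x)}-\sqrt{\CRLB(x)}|$ and $\norm{\E\hat x-x}$ are at most $C\sqrt\kappa\,\delta^2$. Now divide by $\sqrt{\CRLB(x)}$, which is at least $\delta/(2\sqrt\kappa)$ by (\ref{eq:CRsize}).

\emph{Proof of (3).} By (\ref{eq:stab}), $\norm{\hat x-x}^2$ is bounded both by $\norm{\varphi(\hat x)-\varphi(x)}^2$ and by $\norm{\varphi(\hat x)-\varphi(x)}$. Theorem \ref{thB}(1) then gives $\MSE(x)\leq\min\{50\delta^2,\sqrt{50}\,\delta\}$. The claim follows from (\ref{eq:CRsize}). \qed

\section{Analysis of Gaussian Frames}\label{sec5}

Corollary \ref{corC} follows from Theorem \ref{thA}(2), Theorem \ref{thB}(2) and the next lemma. Estimates of this kind are well known, see \cite{BCMN14,BW15,EM14}. We include the usual net argument in order to cover the full range of redundancies.

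\begin{lemma}
Under the assumptions of Corollary \ref{corC}, with probability at least $1-C_\varepsilon e^{-c_\varepsilon n}$,
\[ a_0\geq c_\varepsilon m,\qquad A_0\geq c_\varepsilon m,\qquad a_1\leq Cm . \]
\end{lemma}

\begin{proof}
Outside an event of probability exponentially small in $m$,
\begin{equation}\label{eq:upper}
\sum_k|\ip{u}{f_k}|^2\leq Cm\norm{u}^2\qquad\text{for all }u\in H.
\end{equation}
Let $S$ be the sum of $\norm{f_k}^4$ over the indices with $\norm{f_k}^2>C_1n$. For a large absolute constant $C_1$ we have $\E S\leq me^{-n}$, so $S\leq m$ with probability at least $1-e^{-n}$. For a unit vector $u$ we then get
\[ \tr R(u)\leq C_1n\sum_k|\ip{u}{f_k}|^2+S\leq Cnm . \]
This bounds $a_1$.

For the lower bounds we introduce a parameter $\xi\in\R^N$ and random functions $g_k(\xi)$.
\begin{itemize}
\item In the real case $\xi$ is a unit vector, $N=n$, and $g_k(\xi)=\ip{\xi}{f_k}$.
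\item In the complex case $\xi=(p,q)$ is a pair of unit vectors with $\ip{p}{q}\in\R$, $N=4n$, and $g_k(\xi)=B(p,q)_k$.
\end{itemize}
In both cases $\Prob(|g_k(\xi)|\leq\tau)\leq C\tau$. To see this in the complex case, note that $(p+q)/2$ and $(p-q)/2$ are orthogonal and that their squared norms add up to $1$. Hence $g_k(\xi)$ is distributed as $\theta E_1-(1-\theta)E_2$, with $\theta\in[0,1]$ and independent standard exponential variables $E_1,E_2$. In both cases (\ref{eq:upper}) implies
\[ \sum_k|g_k(\xi)-g_k(\xi')|\leq C_2m\norm{\xi-\xi'}. \]

Fix $\beta''<\beta'<\beta$, depending only on $\varepsilon$, such that $N/m\leq\beta''$, with $\beta<1/2$ in the real case and $\beta<1$ in the complex case. For small $\tau$ take a net of the parameter set with mesh $\eta=\tau(\beta-\beta')/C_2$ and at most $(5/\eta)^N$ points.

Suppose (\ref{eq:upper}) holds and some $\xi$ has $|g_k(\xi)|\leq\tau$ for more than $\beta m$ indices. Then the nearest net point $\xi'$ has $|g_k(\xi')|\leq2\tau$ for at least $\beta'm$ indices. The probability that some net point has this property is at most
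\[ (5/\eta)^{\beta''m}\,2^m(C\tau)^{\beta'm}. \]
Since $\beta'>\beta''$, this is at most $e^{-m}$ for a small enough $\tau=\tau(\varepsilon)$.

So we may assume that every $\xi$ has at most $\beta m$ such indices. In the real case we apply this to $p$ and to $q$ separately, and use $2\beta<1$. In both cases we conclude that
\[ \norm{B(p,q)}_1\geq c_\varepsilon m\norm{p}\norm{q}\qquad\text{whenever }\ip{p}{q}\in\R . \]
The bound on $a_0$ follows by the Cauchy--Schwarz inequality. Finally, if $\ip{u}{v}\geq0$, then (\ref{eq:quad}) and (\ref{eq:upper}) give
\[ c_\varepsilon m\norm{u-v}\norm{u+v}\leq\norm{\varphi(u)-\varphi(v)}_1
\leq C\sqrt m\,(\norm{u}+\norm{v})\,\norm{\sqrt{\varphi(u)}-\sqrt{\varphi(v)}}. \]
Since $\norm{u}+\norm{v}\leq\sqrt2\,\norm{u+v}$, this bounds $A_0$.
\end{proof}

\section{Conclusions}\label{sec6}

For injective frames with bounded $\kappa$ and white Gaussian noise, the least-squares estimator approaches the Cram\'er--Rao bound as the SNR per unknown grows, uniformly in the dimension and in the signal. For the global minimizer, this proves the behavior observed numerically in \cite{Bal12}. For an arbitrary frame, with Gaussian or Poisson noise, the error of the fitted measurements is bounded in terms of the number of unknowns alone. This is a special case of a likelihood ratio bound for algebraic models.

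We have not shown that the algorithms of \cite{Bal12} find the global minimizer. For Poisson noise we have reached the Cram\'er--Rao bound only up to a constant factor, and the analogue of Theorem \ref{thA}(2) is left open.

\end{document}
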